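# Triple-Logarithm and Log-Star Laws for Nash Equilibrium Seeking in Smooth Heavy-Tailed Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case almost sure rate of Nash equilibrium seeking in smooth, strongly monotone games on a cube. The gradient noise has a bounded $\delta$-th moment with $1<\delta<2$, and its distribution may depend on the actions. After $n$ samples, the optimal error has order $(\Lambda(n)/n)^{(\delta-1)/\delta}$, where $\Lambda$ depends on the smoothness of the pseudo-gradient. For a continuous Jacobian, $\Lambda(n)$ is the familiar $\ln\ln n$. It drops to $\ln\ln\ln n$ for a Hölder continuous Jacobian, and to $\ln\log^* n$ for an analytic pseudo-gradient. The lower bounds hold for all algorithms. They are attained up to constant factors by a median-of-means method that needs no clipping threshold and no problem constants. This method reports a profile different from the one it plays. We show that this is necessary: for the played profiles, $\ln\ln n$ cannot be improved even when the expected costs are quadratic.

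## I. Introduction

In a stochastic game, the players must find a Nash equilibrium from noisy gradients of their costs. This noise is often heavy-tailed, and its variance may be infinite [2], [3]. A common model assumes only a bounded $\delta$-th moment. Throughout, we write
$$\kappa:=(\delta-1)/\delta .$$

Sun et al. [1] combined gradient play with the median-of-means (MoM) estimator. With about $k^\beta$ samples at iteration $k$, they proved the almost sure bound $O(\max\{1/k,(\ln k/k^\beta)^{2\kappa}\})$ on the squared error. For the best $\beta$, this is an error of $n^{-(\delta-1)/(3\delta-2)}$ after $n$ samples, up to logarithms. They also pointed out that the confidence levels of MoM leave a logarithm in the rate. We ask how far this rate can be improved, and how much of the logarithm has to remain.

The best polynomial order is known. At a fixed sample size, an error of $n^{-\kappa}$ is unavoidable [2], [5], and clipped methods reach it up to logarithms [4]. The additional price of being accurate at all large times has been studied in other settings. Duchi and Haque [6], following Farrell [7], proved that time-uniform estimation in regular models costs a factor $\sqrt{\ln\ln n}$. Pham et al. [8] obtained upper bounds with this factor for stochastic approximation with light-tailed noise. Confidence sequences for a mean under infinite variance were given in [9]. For convex objectives, [10] and [11] found the optimal almost sure or time-uniform exponents of the last iterate of SGD and clipped SGD. These two works restrict the update rule and leave logarithmic gaps.

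Under infinite variance, the answer turns out to depend on the smoothness of the game. Sampling forever at one profile costs no iterated logarithm, by the Marcinkiewicz–Zygmund law. But each move to a new profile exposes the players to a new noise distribution, and hence to a new chance of an unlucky run. Smoothness decides how often they must move, and $\Lambda(n)$ is essentially the logarithm of the number of moves up to time $n$.

The contributions are as follows.

(1) For $1<\delta<2$ and action-dependent noise, we prove lower bounds for all algorithms. The factor $\ln\ln\ln n$ is necessary for infinitely differentiable pseudo-gradients, and $\ln\log^*n$ is necessary even for entire ones (Theorem 1).

(2) We give a MoM algorithm that attains the first rate whenever the Jacobian is Hölder continuous, and the second whenever the pseudo-gradient is analytic (Theorem 3). It needs to know only which class applies. The upper and lower bounds differ by a factor depending only on $\delta$ and the number of players.

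(3) We show that the played profiles cannot share this gain, even in quadratic games (Theorem 2). Thus $(\ln\ln n/n)^\kappa$ is the limit for the algorithms of [1] under any tuning, and they are not rate-optimal on the two smoother classes.

To our knowledge, neither this dependence on smoothness nor the two faster rates have appeared before.

Several ingredients are borrowed. Expanding the unknown over many scales and summing conditional error probabilities is the method of [6]. Hiding a mean in a rare spike is standard [5], [11], and [10] spreads a moment budget over shocks of many sizes. Our addition is a randomly placed window that lets every scale use almost the whole budget. In the algorithm, probing for a slope goes back to Venter [12], and the update is a defect correction [13].

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\mathbf 1\{\cdot\}$ is an indicator. The median of an even number of values is the average of the middle two. $\log^*n$ is the number of times $\log_2$ must be applied to $n$ to obtain a value at most $1$.

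## II. Problem Formulation

There are $N\ge1$ players. Player $i$ chooses $x_i\in[-1,1]$ to minimize $J_i(x)=\mathbb E[f_i(x,\xi_i)]$. Let $\Omega=[-1,1]^N$. The pseudo-gradient $F$ has components $F_i=\nabla_{x_i}J_i$. The sample gradient $g(x,\xi)$ is measurable and has components $g_i=\nabla_{x_i}f_i(x,\xi_i)$.

**Assumption 1.** Each $J_i$ is continuously differentiable, and is convex in $x_i$. On $\Omega$, the map $F$ is $L$-Lipschitz and satisfies $(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$, where $\mu>0$.

**Assumption 2.** The samples $\xi^1,\xi^2,\dots$ are i.i.d. copies of $\xi=(\xi_1,\dots,\xi_N)$. There are $1<\delta<2$ and $\nu>0$ such that, for all $i$ and all $x\in\Omega$,
$$\mathbb E[g_i(x,\xi)]=F_i(x),\qquad \mathbb E|g_i(x,\xi)-F_i(x)|^\delta\le\nu^\delta .$$

The game has a unique Nash equilibrium $x^*$, characterized by $F(x^*)^\top(y-x^*)\ge0$ for all $y\in\Omega$ [14].

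At time $t$, an *algorithm* plays a profile $z_t\in\Omega$ and observes $g(z_t,\xi^t)$. After $n$ observations, it reports an estimate $\hat x_n$. Plays and reports are arbitrary measurable functions of the observations made so far and of an independent random seed.

We consider three classes of games.

| Class | Condition on $F$ | $\Lambda(n)$ |
|---|---|---|
| (D) | continuously differentiable on $\Omega$ | $\ln\ln n$ |
| (H) | Jacobian Hölder continuous with some exponent $\alpha\in(0,1]$ | $\ln\ln\ln n$ |
| (A) | real analytic on a neighborhood of $\Omega$ | $\ln\log^*n$ |

**Remark 1.** These are the assumptions of [1] for a cube and $\delta<2$, with the noise conditions imposed at every profile rather than along one trajectory. As in [1], nothing is assumed about how the noise distribution varies with $x$. Our lower bounds use this freedom, and we do not claim them for additive noise.

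## III. Lower Bounds

### A. Design of the Hard Games

Fix a class and constants $1<\delta<2$, $0<\mu<L$, $\nu>0$ and $0<c<1$. Choose $\bar\mu\in(\mu,L)$, $\sigma\in(0,\nu/\bar\mu)$ and $c_0\in(0,1)$ with $c_0\sigma>c\nu/\mu$. Put $a=2/(\delta-1)$ and $\gamma=a+3$. The game is built from levels $j\ge j_0$, where $j_0$ is a large integer.

**Step 1: Scales.** Start from $w_{j_0}=1/j_0$ and define
$$r_j=\begin{cases}w_j/j^2&\text{in class (D)},\\ w_j^{\,j}&\text{in class (H)},\\ \exp(-j/w_j^2)&\text{in class (A)},\end{cases}\qquad \rho_j=\frac{r_j}{j^{\gamma}},\qquad w_{j+1}=\frac{\rho_j}{j^{\gamma}}. \tag{1}$$
Also let
$$p_j=(r_j/\sigma)^{1/\kappa},\qquad q_j=j^ap_j,\qquad n_j=\lfloor(\ln j)/p_j\rfloor. \tag{2}$$

**Step 2: Mean gradient.** Let $U=(U_j)_{j\ge j_0}$ be a sequence in $[-1,1]$. Start from $\theta_{j_0-1}=0$ and $\Phi_{j_0-1}(u)=u$, and set
$$\theta_j=\theta_{j-1}+r_jU_j,\qquad h_j(u)=\Phi_{j-1}(\theta_j)\,e^{-(u-\theta_j)^2/w_j^2},\qquad \Phi_j=\Phi_{j-1}-h_j. \tag{3}$$
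Then $\Phi_j(\theta_j)=0$, so level $j$ moves the root by at most $r_j$ with a bump of width $w_j$. Write $\theta=\lim\theta_j$ and $\Phi=\lim\Phi_j$.

**Step 3: Noise.** Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let
$$\psi_j(u)=1-\chi\big((u-\theta_j)/\rho_j\big). \tag{4}$$
Let $\xi_1$ be uniform on $[0,1]$. Fix mutually disjoint intervals $R_j,S_j\subset[0,1]$ of lengths $p_j,q_j$, not depending on $U$. Define
$$W(u,\xi_1)=\sum_{j\ge j_0}h_j(u)\left[\frac{\psi_j(u)}{p_j}\mathbf 1\{\xi_1\in R_j\}+\frac{1-\psi_j(u)}{q_j}\mathbf 1\{\xi_1\in S_j\}\right]. \tag{5}$$

**Step 4: Costs.** Set
$$f_1(x,\xi_1)=\bar\mu\int_0^{x_1}\big(u-W(u,\xi_1)\big)\,du,\qquad f_i=\bar\mu x_i^2/2\quad(i\ge2). \tag{6}$$
For each $\xi_1$, at most one term of (5) is nonzero. Hence every sample cost is $C^\infty$ in $x$.

Away from $\theta_j$, the bump $h_j$ is carried by the rare event $R_j$. This hides it well, but can use almost the whole moment budget. In the window $I_j=[\theta_j-\rho_j,\theta_j+\rho_j]$, the bump is carried by the more frequent event $S_j$, which frees the budget for later levels. An algorithm would learn $h_j$ sooner by sampling in this window, but it does not know where the window is.

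### B. Key Lemma

**Lemma 1 (Admissibility).** If $j_0$ is large enough, then for every $U$ the game (6) is well defined, satisfies Assumptions 1 and 2, and has equilibrium $x^*=(\theta,0,\dots,0)$. Its pseudo-gradient is $C^1$ in class (D), $C^\infty$ in class (H), and entire in class (A). Moreover,
$$\Lambda(n_j)\le(1+o(1))\ln j. \tag{7}$$

*Proof.* See Appendix A.

### C. Lower Bound for the Reported Profiles

**Theorem 1 (Almost Sure Lower Bound).** Fix $N\ge1$, $1<\delta<2$, $0<\mu<L$, $\nu>0$, $0<c<1$, and one of the three classes. For every algorithm, there is a game in that class satisfying Assumptions 1 and 2 such that
$$\limsup_{n\to\infty}\Big(\frac{n}{\Lambda(n)}\Big)^{\kappa}\|\hat x_n-x^*\|\ge\frac{c\nu}{\mu}\quad\text{a.s.} \tag{8}$$
The pseudo-gradient can be taken $C^\infty$ in class (H) and entire in class (A).

*Proof.* See Appendix B.

The algorithm may know the class and all the constants. The game does not vary with $n$.

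### D. Lower Bound for the Played Profiles

**Theorem 2 (No Gain for the Played Profiles).** Fix $N,\delta,\mu,L,\nu,c$ as in Theorem 1. For every algorithm, there is a game with quadratic expected costs satisfying Assumptions 1 and 2 such that
$$\limsup_{n\to\infty}\Big(\frac{n}{\ln\ln n}\Big)^{\kappa}\|z_n-x^*\|\ge\frac{c\nu}{\mu}\quad\text{a.s.} \tag{9}$$

*Proof.* See Appendix C.

Both algorithms of [1] sample at their current iterate. Theorem 2 therefore applies to their iterates for any step sizes, batch sizes, block numbers and correction weights.

## IV. Median-of-Means with Anchors

### A. Algorithm Design

The iterations are grouped into stages. Stage $j\ge1$ consists of the iterations $k_j<k\le k_{j+1}$, where $k_1=2$. Each iteration uses a tensor grid in $\Omega$ with $M_k=(d_k+1)^N$ nodes. The schedules are as follows.

| Class | $k_{j+1}-k_j$ | $d_k$ | Nodes on each axis, $0\le m\le d_k$ | Interpolant |
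|---|---|---|---|---|
| (D) | $1$ | $\lceil2^{k/\ln k}\rceil$ | $-1+2m/d_k$ | piecewise multilinear |
| (H) | $\lceil k_j/\ln^2k_j\rceil$ | $\lceil2^{k/\ln k}\rceil$ | $-1+2m/d_k$ | piecewise multilinear |
| (A) | $\lceil2^{\sqrt{k_j}}\rceil$ | $k^2$ | $\cos(m\pi/d_k)$ | polynomial of degree $\le d_k$ in each variable |

Choose any $\mathbf x_2\in\Omega$. Throughout stage $j$, the *anchor* $v_j=\mathbf x_{k_j}$ and the number of blocks $b_j=\lceil2\ln(j+1)\rceil$ stay fixed. Iteration $k$ of this stage has four steps.

**Step 1: Sampling at the anchor.** Play $v_j$ for $b_j2^k$ time steps, and split the observations into $b_j$ blocks of size $2^k$.

**Step 2: Median aggregation.** Each player takes the median of its $b_j$ block means. Call the resulting vector $\hat g_k$.

**Step 3: Probing.** Play each node $\lceil2^k/M_k\rceil$ times and average the observations there. Let $P_k:\Omega\to\mathbb R^N$ interpolate these averages.

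**Step 4: Update.** Define
$$\hat F_k(x)=\hat g_k+P_k(x)-P_k(v_j), \tag{10}$$
and choose $\mathbf x_k\in\Omega$ with $\hat F_k(\mathbf x_k)^\top(y-\mathbf x_k)\ge0$ for all $y\in\Omega$.

Since $\hat F_k$ is continuous, the solutions in Step 4 form a nonempty compact set [14]. We take the lexicographically smallest one. The report $\hat x_n$ is the latest $\mathbf x_k$ completed by time $n$.

### B. Key Lemmas

The first lemma shows that one fixed number of blocks protects all iterations of a stage, however long the stage is. It combines the classical truncation proof of the Marcinkiewicz–Zygmund law [15] with the usual MoM argument [16]. Let
$$\lambda_\delta=\big(192/(1-2^{1-2/\delta})\big)^{1/\delta}.$$

**Lemma 2 (MoM at All Dyadic Block Sizes).** Let $1<\delta<2$, $\mathbb EZ=0$, $\mathbb E|Z|^\delta\le\nu^\delta$ and $b\ge2$. Let $\hat Z_k$ be the median of $b$ independent averages, each of $2^k$ independent copies of $Z$. Then
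$$\sum_{k\ge0}\mathbb P\big(|\hat Z_k|>\lambda_\delta\nu2^{-\kappa k}\big)\le e^{-b}.$$

*Proof.* See Appendix D.

Smoothness enters only through the next lemma.

**Lemma 3 (Accuracy of the Increments).** Let Assumption 2 hold, and let $\Delta_k$ be the Lipschitz constant of $P_k-F$ on $\Omega$. Almost surely,
$$\Delta_k=\begin{cases}o(1)&\text{in class (D)},\\ O(2^{-\alpha k/\ln k})&\text{in class (H)},\\ O(k^{2N+6}2^{-\kappa k})&\text{in class (A)}.\end{cases}$$

*Proof.* See Appendix E.

### C. Convergence Rate

**Theorem 3 (Matching Almost Sure Rate).** Let Assumptions 1 and 2 hold, and let the game belong to class (D), (H) or (A). With the schedule of that class, the algorithm of Section IV-A satisfies
$$\limsup_{n\to\infty}\Big(\frac n{\Lambda(n)}\Big)^\kappa\|\hat x_n-x^*\|\le5\lambda_\delta\sqrt N\,\frac\nu\mu\quad\text{a.s.} \tag{11}$$

*Proof.* See Appendix F.

**Remark 2.** The algorithm uses none of $\delta,\nu,\mu,L,\alpha$, and $x^*$ may lie on the boundary of $\Omega$. Its purpose is to show that Theorem 1 is sharp. Step 4 is centralized, the grid is exponential in $N$, and (11) is asymptotic. The restriction $\delta<2$ is needed in Lemma 2, and $\lambda_\delta\to\infty$ as $\delta\to2$.

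**Remark 3.** The order in Theorem 2 is attained by the projected MoM iteration of [1] if the batches grow geometrically, as in [17]. Take the step size $\mu/L^2$, put $\varrho=(1-\mu^2/L^2)^{1/2}$, and choose an integer $T$ with $\varrho\,2^{\kappa/T}<1$. At iteration $k\ge1$, use $\lceil2\ln(k+1)\rceil$ blocks of size $2^{\lfloor k/T\rfloor}$. The exact projected step is a $\varrho$-contraction. By Lemma 2 and the Borel–Cantelli lemma, almost surely
$$\|\mathbf x_{k+1}-x^*\|\le\varrho\|\mathbf x_k-x^*\|+O(2^{-\kappa k/T}).$$
The error is therefore $O(2^{-\kappa k/T})$. Since $n=O(2^{k/T}\ln k)$ and $k=O(\ln n)$, this is $O((\ln\ln n/n)^\kappa)$.

**Remark 4.** If $F$ is known to be affine, the reports need no slowly growing factor at all. Cycle through $N+1$ affinely independent profiles, interpolate the sample means by an affine map, and solve its variational inequality. The Marcinkiewicz–Zygmund law [15] and inequality (16) below give $\|\hat x_n-x^*\|=o(n^{-\kappa})$ a.s. This applies to the games of Theorem 2, where the played profiles cannot avoid $\ln\ln n$.

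## V. Conclusions

For strongly monotone games on a cube with action-dependent noise and $1<\delta<2$, we determined the worst-case almost sure rate in three smoothness classes, up to constant factors. The exponent is always $(\delta-1)/\delta$, while the slowly growing factor is $\ln\ln n$, $\ln\ln\ln n$ or $\ln\log^*n$. MoM attains all three rates, but the last two require reporting a profile other than the one being played. We leave open the exact constants, and whether a single algorithm can adapt to the class.

## Appendix

### A. Proof of Lemma 1

*Scales.* Since $e^{-1/w^2}\le w$ on $(0,1]$, induction in (1) gives, in all three classes,
$$w_j\le1/j,\qquad r_j\le w_j/j^2,\qquad r_{j+1}\le w_{j+1}=j^{-2\gamma}r_j.$$
As $1/\kappa>2$, we get $p_{j+1}\le j^{-4\gamma}p_j$. Hence $q_{j+1}\le j^{2a}p_{j+1}\le j^{-2\gamma}p_j$. Summing geometric series yields
$$\sum_{l>j}r_l\le\frac{\rho_j}4,\qquad\sum_{l>j}(p_l+q_l)\le4j^{-2\gamma}p_j. \tag{12}$$
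Also $r_{j_0}\le j_0^{-3}$ and $3/\kappa>a$, so $\sum_j(p_j+q_j)\le4q_{j_0}\to0$ as $j_0\to\infty$. Thus the intervals $R_j,S_j$ fit into $[0,1]$, and $|\theta|\le2r_{j_0}<1$.

*Monotonicity.* Put $\eta=2\sum_{j\ge j_0}j^{-2}$. This tends to $0$ as $j_0\to\infty$, so we may assume $\eta<1$. Suppose that $|h_l'|\le2l^{-2}$ for all $l<j$. Then $|\Phi_{j-1}'-1|\le\eta$. Since $\Phi_{j-1}(\theta_{j-1})=0$,
$$|\Phi_{j-1}(\theta_j)|\le(1+\eta)r_j. \tag{13}$$
The function $e^{-u^2}$ is $1$-Lipschitz, so $|h_j'|\le2r_j/w_j\le2j^{-2}$. This completes the induction.

It follows that $\Phi_j\to\Phi$ uniformly together with first derivatives, that $|\Phi'-1|\le\eta$, and that $\Phi(\theta)=0$. By (5), $\mathbb EW(u,\xi_1)=\sum_jh_j(u)=u-\Phi(u)$. Also $\mathbb E|W|\le\sum_j|h_j|\le4r_{j_0}$. Fubini's theorem now gives
$$F(x)=\bar\mu\,(\Phi(x_1),x_2,\dots,x_N)^\top=\mathbb E\,g(x,\xi).$$
For small $\eta$, Assumption 1 holds and $x^*=(\theta,0,\dots,0)$.

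*Smoothness.* We have shown that $\Phi\in C^1$. In class (H), the $m$-th derivative of $h_j$ is bounded by $C_mw_j^{\,j-m}$, which is summable in $j$ for every $m$. In class (A), on the strip $|\operatorname{Im}u|\le y$ we have $|h_j(u)|\le2\exp(-(j-y^2)/w_j^2)$, which is summable for every $y$. So $\Phi$ is $C^\infty$ or entire, respectively.

*Moments.* By (2), $r_j^\delta p_j^{1-\delta}=\sigma^\delta$ and $q_j^{1-\delta}=j^{-2}p_j^{1-\delta}$. The events in (5) are disjoint, so (13) gives
$$\mathbb E|W(u,\xi_1)|^\delta\le(1+\eta)^\delta\sigma^\delta\sum_{j\ge j_0}\Big[\psi_j(u)e^{-(u-\theta_j)^2/w_j^2}+j^{-2}\Big]. \tag{14}$$
If $u$ lies in every $I_j$, then all $\psi_j(u)$ vanish. Otherwise, let $l$ be the first index with $u\notin I_l$. The first term in the bracket is zero for $j<l$ and at most $1$ for $j=l$. For $j>l$, (12) gives
$$|u-\theta_j|\ge\rho_l/2\ge\rho_{j-1}/2=(j-1)^\gamma w_j/2\ge jw_j,$$
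so that term is at most $e^{-j^2}\le j^{-2}$. The sum in (14) is therefore at most $1+\eta$, and
$$\big(\mathbb E|g_1-F_1|^\delta\big)^{1/\delta}\le\bar\mu\big((1+\eta)^2\sigma+4r_{j_0}\big).$$
Because $\bar\mu\sigma<\nu$, this is at most $\nu$ for large $j_0$. The other players have no noise. Hence Assumption 2 holds.

*Number of levels.* Let $\ell_j=\ln(1/w_j)\ge\ln j$. By (1) and (2), $\ln n_j=O(\ell_{j+1})$.

- In class (D), $\ell_{j+1}=\ell_j+(2\gamma+2)\ln j$. Hence $\ln n_j=O(j\ln j)$.
- In class (H), $\ell_{j+1}=j\ell_j+2\gamma\ln j\le(j+2\gamma)\ell_j$. Hence $\ln\ln n_j=O(j\ln j)$.
- In class (A), $\ell_{j+1}=je^{2\ell_j}+2\gamma\ln j\le2^{2^{\ell_j}}$ for large $j$. Hence $\log^*n_j\le2j+O(1)$.

Taking one more logarithm proves (7) in each case. ∎

### B. Proof of Theorem 1

Let the $U_j$ be independent and uniform on $[-1,1]$, and independent of the seed and the samples. We prove that (8) holds almost surely under this joint law. By Fubini's theorem, it then holds almost surely for almost every fixed $U$. By Lemma 1, any such $U$ gives the required game.

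*Auxiliary runs.* For $j>j_0$, let *run $j$* be the algorithm executed with the same seed and samples, but with the levels $j,j+1,\dots$ deleted from (5). Let $u_t^{(j)}$ be the action of player 1 at time $t$ in this run. Let $\hat u^{(j)}$ be the first coordinate of its report at time $n_j$.

Run $j$ is determined by the seed, the samples and $(U_l)_{l<j}$. Given these, $\theta_j$ is uniform on an interval of length $2r_j$.

*Events that occur finitely often.* Let $B_j$ be the event that at least one of the following happens:

- (a) $\xi_1^t\in R_j$ for some $t\le n_{j-1}$;
- (b) $\xi_1^t\in R_l\cup S_l$ for some $t\le n_j$ and some $l>j$;
- (c) $\xi_1^t\in S_j$ and $|u_t^{(j)}-\theta_j|<2\rho_j$ for some $t\le n_j$.

By (2) and (12), the probabilities of (a) and (b) are at most $4(j-1)^{-2\gamma}\ln j$ each. By the conditional uniformity of $\theta_j$, the probability of (c) is at most
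$$n_jq_j\cdot\frac{2\rho_j}{r_j}\le2j^{a-\gamma}\ln j=2j^{-3}\ln j.$$
Hence, almost surely, only finitely many $B_j$ occur.

*Events that occur infinitely often.* Define
$$E_j=\{\xi_1^t\notin R_j\text{ for all }n_{j-1}<t\le n_j\}\cap\{|\hat u^{(j)}-\theta_j|\ge c_0r_j\}.$$
Let $\mathcal G_j$ be generated by the seed, $(U_l)_{l\le j}$ and $(\xi^t)_{t\le n_j}$. Then $E_j\in\mathcal G_j$. Integrate first over $U_j$ and then over the new samples. For large $j$, since $p_j\ln j\to0$, this gives
$$\mathbb P(E_j\mid\mathcal G_{j-1})\ge(1-c_0)(1-p_j)^{n_j}\ge(1-c_0)\,j^{-1/(1-p_j)}\ge\frac{1-c_0}{2j}.$$
Lévy's extension of the Borel–Cantelli lemma [15] states that events $E_j\in\mathcal G_j$ occur infinitely often, almost surely, on the set where $\sum_j\mathbb P(E_j\mid\mathcal G_{j-1})=\infty$. Therefore $E_j\setminus B_j$ occurs infinitely often, almost surely.

*Comparison with the actual run.* On $E_j\setminus B_j$, the actual run agrees with run $j$ up to time $n_j$. To see this, suppose they agree before a time $t\le n_j$. Both then play the same profile, and their observations can differ only through the levels $l\ge j$ of (5). Among the events of these levels, only $S_j$ can occur at time $t$. If it does, the failure of (c) gives $\psi_j(u_t^{(j)})=1$, so its term vanishes. The observations thus coincide.

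Consequently, by (2) and (12), for infinitely many $j$,
$$\|\hat x_{n_j}-x^*\|\ge|\hat u^{(j)}-\theta|\ge c_0r_j-\frac{\rho_j}4=(c_0-o(1))\,\sigma\Big(\frac{\ln j}{n_j}\Big)^\kappa. \tag{15}$$
Together with (7) and $c_0\sigma>c\nu/\mu$, this proves (8). ∎

### C. Proof of Theorem 2

Use the scales of class (D) and the same $\theta_j$. Put $\rho_{j_0-1}=1$. In (5), replace $h_j$ and $\psi_j$ by
$$h_j(u)\equiv r_jU_j,\qquad\psi_j(u)=\Big[1-\chi\Big(\frac{u-\theta_j}{\rho_j}\Big)\Big]\,\chi\Big(\frac{2(u-\theta_{j-1})}{\rho_{j-1}}\Big).$$
Now $\mathbb EW=\theta$. Hence $F(x)=\bar\mu(x-x^*)$ with $x^*=(\theta,0,\dots,0)$, and the expected costs are quadratic.

The windows $I_j$ are nested, and $\psi_j$ vanishes outside $I_{j-1}\setminus I_j$. Thus $\sum_j\psi_j\le1$, and
$$\mathbb E|W|^\delta\le\sigma^\delta\sum_j(\psi_j+j^{-2})\le(1+\eta)\sigma^\delta .$$
Assumption 2 follows as in Appendix A.

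We now follow Appendix B with the reports $\hat x_n:=z_{n+1}$, and add one case to $B_j$:

- (d) $\xi_1^t\in S_j$ for some $t\le n_jj^{-\gamma}$.

Its probability is at most $n_jj^{-\gamma}q_j\le j^{-3}\ln j$. The other probability estimates are unchanged. So $E_j\setminus B_j$ still occurs infinitely often, almost surely.

Fix such a sample path. If the upper limit in (9) is infinite, there is nothing to prove, so suppose it is finite. Note that $n_jj^{-\gamma}\to\infty$. By (2) and (7), uniformly over $n_jj^{-\gamma}<t\le n_j$,
$$\|z_t-x^*\|=O\Big(\big(j^\gamma(\ln j)/n_j\big)^\kappa\Big)=O(j^{\gamma/2}r_j)=o(\rho_{j-1}),$$
where the last step uses $r_j\le w_j=(j-1)^{-\gamma}\rho_{j-1}$. By (12), $|\theta-\theta_{j-1}|\le\rho_{j-1}/4$. For large $j$, the actual action of player 1 at these times is therefore within $\rho_{j-1}/2$ of $\theta_{j-1}$. There, the second factor of $\psi_j$ equals $1$.

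On $E_j\setminus B_j$, the failure of (d) means that, up to time $n_j$, the event $S_j$ can occur only at these times. If it occurs and the two runs have agreed so far, the failure of (c) makes the first factor of $\psi_j$ equal to $1$ as well. The two runs thus agree up to time $n_j$. So (15) holds for $z_{n_j+1}$ infinitely often, which gives (9). Fubini's theorem again yields a fixed $U$. ∎

### D. Proof of Lemma 2

Rescale so that $\lambda_\delta\nu=1$. Then $m:=\mathbb E|Z|^\delta\le\lambda_\delta^{-\delta}<1/2$. For $s=2^k$, let $\pi_k$ be the probability that an average of $s$ copies of $Z$ exceeds $s^{-\kappa}$ in absolute value.

Let $Y=Z\mathbf 1\{|Z|^\delta\le s\}$. Since $\mathbb EZ=0$, we have $|\mathbb EY|\le ms^{-\kappa}\le s^{-\kappa}/2$. A union bound and Chebyshev's inequality give
$$\pi_k\le s\,\mathbb P(|Z|^\delta>s)+4s^{1-2/\delta}\,\mathbb EY^2.$$
For every $y\ge0$,
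$$\sum_{k\ge0:\,2^k<y}2^k\le2y,\qquad\sum_{k\ge0:\,2^k\ge y}2^{k(1-2/\delta)}y^{2/\delta}\le\frac{y}{1-2^{1-2/\delta}}.$$
Substituting $y=|Z|^\delta$ and taking expectations, we obtain
$$\sum_k\pi_k\le\frac{6m}{1-2^{1-2/\delta}}\le\frac1{32}.$$
If $|\hat Z_k|>s^{-\kappa}$, then at least $b/2$ of the averages exceed this level in absolute value. That has probability at most $2^b\pi_k^{b/2}$. Since $b/2\ge1$,
$$\sum_k2^b\pi_k^{b/2}\le2^b\Big(\sum_k\pi_k\Big)^{b/2}\le8^{-b/2}\le e^{-b}.\qquad∎$$

### E. Proof of Lemma 3

*Errors at the nodes.* By the von Bahr–Esseen inequality [18], an average of $s$ independent centered variables with $\delta$-th moments at most $\nu^\delta$ has $\delta$-th moment at most $2\nu^\delta s^{1-\delta}$. Put $\varepsilon_k=kM_k2^{-\kappa k}$. The probability that some player's average at some node has error above $\varepsilon_k$ is at most
$$NM_k\cdot2\nu^\delta(2^k/M_k)^{1-\delta}\varepsilon_k^{-\delta}=2N\nu^\delta k^{-\delta}.$$
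This is summable. Almost surely, all errors at the nodes are at most $\varepsilon_k$ for large $k$.

*Classes (D) and (H).* Let $\omega$ be a common modulus of continuity of the first partial derivatives of $F$. Inside a grid cell, a partial derivative of a component of $P_k$ is a convex combination of difference quotients along edges of that cell. By the mean value theorem, it differs from the corresponding derivative of $F$ by at most
$$\omega(2\sqrt N/d_k)+d_k\varepsilon_k .$$
Since $P_k-F$ is continuous across cells, $\Delta_k$ is at most $N$ times this quantity. Here $d_k\varepsilon_k=2^{-\kappa k+o(k)}$. The first term tends to zero in class (D) and is $O(d_k^{-\alpha})$ in class (H).

*Class (A).* Each $F_i$ extends to a bounded holomorphic function on a product of Bernstein ellipses. Its tensor Chebyshev coefficients therefore decay geometrically, by [19, Ch. 8] applied in each variable. Let $\Pi$ be the truncation of this series at degree $d=d_k$ in each variable. For some $\zeta>0$, the difference $\Pi-F_i$ and its first derivatives are $O(e^{-\zeta d})$ on $\Omega$.

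The polynomial $P_{k,i}-\Pi$ has degree at most $d$ in each variable. At the nodes, it is bounded by $\varepsilon_k+O(e^{-\zeta k^2})=O(\varepsilon_k)$. The Lebesgue constant of the Chebyshev points is at most $1+\frac2\pi\ln(d+1)$ [19, Ch. 15], so this polynomial is $O(\varepsilon_k\ln^Nk)$ on $\Omega$. Finally, Markov's inequality gives $\max|p'|\le d^2\max|p|$ on $[-1,1]$ for polynomials $p$ of degree at most $d$. Hence
$$\Delta_k=O(k^4\varepsilon_k\ln^Nk)=O(k^{2N+6}2^{-\kappa k}).\qquad∎$$

### F. Proof of Theorem 3

*Error at the anchor.* Put $K=\lambda_\delta\sqrt N\nu$. Given the history before stage $j$, the anchor $v_j$ is fixed, and all observations from Step 1 in that stage are i.i.d. Apply Lemma 2 to each player. With conditional probability at least $1-N(j+1)^{-2}$,
$$\|\hat g_k-F(v_j)\|\le K2^{-\kappa k}\quad\text{for all }k_j<k\le k_{j+1}.$$
By the Borel–Cantelli lemma, this holds almost surely for all large $j$. Fix a sample path on which both this and Lemma 3 hold.

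*Error recursion.* Strong monotonicity and the variational inequalities for $x^*$ and $\mathbf x_k$ give
$$\mu\|\mathbf x_k-x^*\|^2\le F(\mathbf x_k)^\top(\mathbf x_k-x^*)\le\big(F(\mathbf x_k)-\hat F_k(\mathbf x_k)\big)^\top(\mathbf x_k-x^*).$$
Hence
$$\mu\|\mathbf x_k-x^*\|\le\|\hat F_k(\mathbf x_k)-F(\mathbf x_k)\|. \tag{16}$$
By (10), for large $j$ the right-hand side is at most
$$K2^{-\kappa k}+\Delta_k\big(\|\mathbf x_k-x^*\|+\|v_j-x^*\|\big).$$
Define
$$y_k=2^{\kappa k}\|\mathbf x_k-x^*\|,\qquad\Gamma_j=\max_{k_j<k\le k_{j+1}}2^{\kappa(k-k_j)}\Delta_k.$$
Since $v_j=\mathbf x_{k_j}$, we obtain
$$(\mu-\Gamma_j)\,y_k\le K+\Gamma_j\,y_{k_j},\qquad k_j<k\le k_{j+1}. \tag{17}$$

By Lemma 3, $\Gamma_j\to0$ in each class:

- In class (D), $\Gamma_j\le2\Delta_{k_j+1}$.
- In class (H), $\log_2\Gamma_j\le\kappa k_j/\ln^2k_j-\alpha k_j/\ln k_j+O(1)$.
- In class (A), $\Gamma_j=O(k_{j+1}^{2N+6}2^{-\kappa k_j})$, while $\ln k_{j+1}=O(\sqrt{k_j})$.

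Taking $k=k_{j+1}$ in (17) gives $y_{k_{j+1}}\le2K/\mu+y_{k_j}/2$ for large $j$. So $(y_{k_j})$ is bounded, and a second use of (17) yields
$$\limsup_{k\to\infty}y_k\le K/\mu. \tag{18}$$

*Number of samples.* For large $k$, iteration $k$ of stage $j$ uses between $2^k$ and $(b_j+2)2^k$ samples. If $\mathbf x_k$ is the latest iterate completed by time $n$, and $k$ is in stage $j$, then
$$2^k\le n\le(b_{j+1}+2)2^{k+2}+O(1)=(8+o(1))\,2^k\ln j. \tag{19}$$

*Number of stages.* By (19), $k_j\le\log_2n$.

- In class (D), $j=k_j-1=O(\ln n)$.
- In class (H), $\ln k_{j+1}-\ln k_j\ge1/(2\ln^2k_j)$ once $k_j\ge3$. Then $\ln^3k_{j+1}-\ln^3k_j\ge3/2$, so $j=O((\ln\ln n)^3)$.
- In class (A), $\tau_j=\sqrt{k_j}/4$ satisfies $\tau_{j+1}\ge2^{2\tau_j-2}\ge2^{\tau_j}$ once $\tau_j\ge2$. So $j\le\log^*n+O(1)$.

In every class, $\ln j\le(3+o(1))\Lambda(n)$. By (19), $2^{-k}\le(24+o(1))\Lambda(n)/n$. Combining this with (18) and $24^\kappa<5$ proves (11). ∎
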